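# Locating a Local Minimum of a Stochastic Program with Recourse and Bilevel Structure: Optimal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic programs with a convex leader cost, convex connecting constraints and a convex quadratic follower with $q$ linear constraints. The random data have finite second moments. We give a local search, based on stochastic quasi-gradients, whose distance to the set of local minimizers tends to zero almost surely as the sample grows. Given bounds on the problem constants, including a quadratic growth constant and a linear error bound, it stops after $O(4^q\varepsilon^{-4}\log(1/\delta))$ observations. With probability $1-\delta$ it is then within distance $\varepsilon$ of an exact local minimizer. If the follower's data are known and the leader's cost is strongly convex with bounded stochastic subgradients, $O(4^q\varepsilon^{-2}\log(1/\delta))$ observations suffice. Both bounds are optimal in $q$, $\varepsilon$ and $\delta$ up to constant factors. Without prior bounds, no method can stop with such a guarantee on all problems of the class.

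**Key-words:** Stochastic mathematical program with equilibrium constraints, bilevel structure, local minimum, stochastic quasi-gradient method, sample complexity.

## 1 Introduction

We consider a leader who makes a first-stage decision, pays a recourse cost and anticipates the response of a follower. The leader's constraints may involve this response, so the feasible set may be disconnected. Gaivoronski and Werner [GW07] split it into convex segments and apply a stochastic quasi-gradient method to one segment at a time. Their main result, Theorem 12, states that this search stops with probability 1 in the vicinity of a local minimum. It specifies neither the size of the vicinity nor the number of observations, and its stopping test uses exact expectations. We determine how many observations a vicinity of prescribed radius requires.

For deterministic linear and quadratic programs with complementarity constraints, Hu, Liu, Zeng and Zhang [HLZZ26] give randomized searches over segments that reach B-stationary points almost surely. For convex objectives these points are local minimizers. Prokopyev and Ralphs [PR24] prove that finding a point near a local optimum of a bilevel linear program is NP-hard. That result concerns computation with known data and does not bound the sample size.

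For stochastic problems, consistency and rates of sample average approximation are studied in [Sha06, MX06]. Cui, Shanbhag and Yousefian [CSY23] bound the complexity for strongly monotone followers without connecting constraints. When the implicit objective is nonconvex, they obtain approximate stationarity for a smoothed problem. Recent oracle bounds for smooth bilevel problems [GWY26, PY26] also concern stationarity. An approximately stationary point can be far from every local minimizer. To our knowledge, the sample size needed to come close to one has not been determined before.

Theorem 6 strengthens Theorem 12 of [GW07] to a guarantee with a prescribed radius, confidence level and sample size. It assumes finite second moments and takes bounds on the problem constants as input. It needs no Slater condition, unique response, differentiable leader cost or absolutely continuous distribution. Corollary 8 gives almost sure convergence when the constants are unknown. Under the regularity conditions stated in the abstract, Corollary 7 and Theorem 9 give the two sample sizes, and Theorem 10 shows that no method improves their order.

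Several of our tools are known:

- the segments [LPR96, GW07];
- averaged, clipped and restarted subgradient steps [NJLS09, NNTJ19, HK14];
- truncated means [Cat12] and medians of means [NY83, HS16];
- selection by Gumbel perturbations [PY11];
- repeated folding of an interval [Yar17], which is used for bilevel NP-hardness in [SC25].

The new steps are an inequality for chains of descent, its combination with perturbed local search, and the statistical lower bounds.

Section 2 introduces the problem and proves the chain inequality. Section 3 presents the algorithm and its guarantees. Section 4 constructs the worst cases, and Section 5 concludes.

## 2 Notation and deterministic tools

With $x=(y,z)$, we consider the problem

$$\min\ F(x)=\mathbb E\,\varphi(x,\omega) \tag{1a}$$

$$x\in X=\{(y,z)\in Y\times Z \mid G(y,z)\le 0\} \tag{1b}$$

$$z\in\arg\min_{z'}\{\mathbb E f(y,z',\omega)\mid \mathbb E g(y,z',\omega)\le 0\} \tag{1c}$$

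Here $\varphi=F_1+Q$ is the sum of the first-stage cost and a finite recourse cost. Bounds that restrict the follower are counted among the $q$ components of $g$. This is problem (9) of [GW07]. Their Theorem 13 reduces their model with a second-stage follower and equality constraints to the same form.

Let $S$ be the feasible set of (1), and let $\mathcal L$ be the set of local minimizers of $F$ on $S$. Norms are Euclidean, and $B(x,\rho)$ is a closed ball.

**Assumption 1** *The set $X$ is known, convex and compact, with diameter at most $R$, and $S\neq\emptyset$. The function $\varphi(\cdot,\omega)$ is convex on $X$. The maps $g$ and $\nabla_z f$ are affine in $(y,z)$, and $\mathbb E f$ is convex in $z$.*

The map $(x,\lambda)\mapsto(\nabla_z f+\lambda^T\nabla_z g,\ g)$ is then affine. We write it as a matrix $\Theta(\omega)$ applied to the vector $(x,\lambda,1)$, and put $\Theta=\mathbb E\,\Theta(\omega)$.

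**Assumption 2** *Independent observations of $\omega$ are available. Each provides $\Theta(\omega)$, the integrable values $\varphi(x,\omega)$ and jointly measurable subgradients $\xi(x,\omega)$. The entries of $\Theta(\omega)$ have finite variance, and $\mathbb E|\xi(x,\omega)|^2\le L^2$ for all $x\in X$.*

Integrating $\xi$ along the line from $x'$ to $x$ gives

$$\mathbb E\big(\varphi(x,\omega)-\varphi(x',\omega)\big)^2\le L^2|x-x'|^2. \tag{2}$$

In particular, $F$ is $L$-Lipschitz.

For $I\subseteq\{1,\dots,q\}$ define

$$C_I=\{0\}\times\{s\le 0\mid s_i=0,\ i\in I\},\qquad D_I=\{\lambda\ge0\mid \lambda_i=0,\ i\notin I\},$$

$$r_I(x)=\min_{\lambda\in D_I}\operatorname{dist}\big(\Theta(x,\lambda,1),C_I\big),\qquad r=\min_I r_I .$$

Each $r_I$ is the distance from an affine function of $x$ to a polyhedral cone, so it is convex and continuous. The *segments* $P_I=\{x\in X\mid r_I(x)=0\}$ are therefore convex and compact. There are $M=2^q$ of them. The follower's constraints are linear, so the Karush Kuhn Tucker conditions characterize the responses, and $S=\bigcup_I P_I$. For nonempty $P_I$, let $V_I$ be the minimum of $F$ on $P_I$ and $X_I^*$ the set where it is attained.

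**Definition 1**

1. *A number $\mu>0$ is a growth constant at scale $\varepsilon$ if $F(x)-V_I\ge\mu\operatorname{dist}(x,X_I^*)^2$ whenever $x\in P_I$ and $\operatorname{dist}(x,X_I^*)\ge\varepsilon/(4M)$.*
2. *A number $\zeta>0$ is a tolerance for $\eta$ if $x\in X$ and $r(x)\le2\zeta$ imply $\operatorname{dist}(x,S)\le\eta$.*
3. *A number $\Lambda$ is a multiplier bound if, for every $I$ and $x\in P_I$, some $\lambda\in D_I$ with $|\lambda|\le\Lambda$ satisfies $\Theta(x,\lambda,1)\in C_I$.*

These notions do not restrict the problem class.

**Proposition 2** *Under Assumptions 1 and 2, the three constants exist for all $\varepsilon,\eta>0$.*

**Proof.** The function $F-V_I$ is continuous and positive on the compact set $\{x\in P_I\mid\operatorname{dist}(x,X_I^*)\ge\varepsilon/(4M)\}$. This gives $\mu$. The same argument for $r$ on $\{x\in X\mid\operatorname{dist}(x,S)\ge\eta\}$ gives $\zeta$.

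By Carathéodory's theorem, a multiplier can be supported on linearly independent constraint gradients. It is then one of finitely many linear functions of $\nabla_z\mathbb Ef$, which is bounded on $X$. ■

If $F-\mu|\cdot|^2$ is convex, then $\mu$ is a growth constant at every scale. The next result shows that, far from $\mathcal L$, the nearby segments must offer substantial descent.

**Proposition 3** *Assume that*

1. *Assumptions 1 and 2 hold, and $\mu$ is a growth constant at scale $\varepsilon$,*
2. *$x_0\in S$, and $B(x_0,3\varepsilon/4)$ contains no point of $\mathcal L$.*

*Then there are distinct index sets $J_1,\dots,J_k$ and points $x_i\in X^*_{J_i}$ with $x_{i-1}\in P_{J_i}\cap B(x_0,3\varepsilon/4)$ such that the following holds. The numbers $h_i=F(x_0)-V_{J_i}$ are positive and increasing, and for every $T>0$*

$$\log\Big(1+\frac WM\Big)\ge\frac{\mu\varepsilon^2}{8MT},\qquad\text{where } W=\sum_{i=1}^k e^{h_i/T}. \tag{3}$$

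**Proof.** Suppose $x_{i-1}\in S$ lies in the ball. A small neighborhood of $x_{i-1}$ meets only segments that contain $x_{i-1}$. Since $x_{i-1}\notin\mathcal L$, one such segment $P_{J_i}$ has $V_{J_i}<F(x_{i-1})$. Let $x_i$ be the point of $X^*_{J_i}$ nearest to $x_{i-1}$. The values decrease strictly, so the $J_i$ are distinct. Hence the chain leaves the ball at some step $k\le M$.

The total length of the chain exceeds $3\varepsilon/4$. Steps shorter than $\varepsilon/(4M)$ contribute at most $\varepsilon/4$. Every other step has length at most $\sqrt{(h_i-h_{i-1})/\mu}$, where $h_0=0$. Therefore

$$\sum_i\sqrt{h_i-h_{i-1}}\ge\sqrt\mu\,\varepsilon/2 .$$

The function $m(h)=1+(M/W)e^{h/T}$ is increasing, and $\sum_i m(h_i)\le2M$. The Cauchy–Schwarz inequality gives

$$\frac{\mu\varepsilon^2}4\le 2M\sum_i\frac{h_i-h_{i-1}}{m(h_i)}\le 2M\int_0^\infty\frac{dh}{m(h)}=2MT\log\Big(1+\frac WM\Big).\qquad ■$$

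## 3 Local search for the stochastic two-stage problem

The algorithm has positive parameters $\rho,\beta,\tau,\zeta,\Lambda$ and positive integer sample sizes $N,N_0$. We equip matrices with the norm

$$\|\cdot\|=\kappa\|\cdot\|_{\rm Frobenius},\qquad \kappa=\max\{|(x,\lambda,1)|\mid x\in X,\ |\lambda|\le\Lambda\},$$

and let $\sigma^2$ be an upper bound on $\mathbb E\|\Theta(\omega)-\Theta\|^2$. For a number or vector $A$, write $[A]=A/\max\{1,|A|\}$. Fix a point $x^\circ\in X$. All choices below are made measurably.

**Algorithm 1: Search over segments with perturbed values.**

Step 0. (Estimation) Average $\Theta(\omega)$ over each of $\lceil8\beta\rceil$ blocks of $N_0$ observations. Let $\hat\Theta$ be a block average that lies within $2\zeta/3$ of more than half of the block averages. Define the convex compact sets

$$\hat P_J=\{x\in X\mid \operatorname{dist}(\hat\Theta(x,\lambda,1),C_J)\le\zeta\ \text{ for some }\lambda\in D_J,\ |\lambda|\le\Lambda\}.$$

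Choose $I$ with $\hat P_I\ne\emptyset$. If $\hat\Theta$ or $I$ does not exist, return $x^\circ$.

Step 1. (Sampling) Draw new observations $\omega_1,\dots,\omega_N$ and $\omega'_1,\dots,\omega'_N$. Attach an independent standard exponential variable $U_J$ to each index set $J$.

Step 2. (Evaluation) When an index set $J$ is first needed, obtain $\hat x_J$ from Algorithm 2 with $P=\hat P_J$, and put

$$v_J=\sum_{k=1}^N\Big[\frac{\varphi(\hat x_J,\omega'_k)-\varphi(x^\circ,\omega'_k)}{N\tau}\Big],\qquad s_J=v_J+\log U_J .$$

Step 3. (Move) Let $\mathcal N(I)=\{J\mid\hat P_J\cap B(\hat x_I,\rho)\neq\emptyset\}$. If some $J\in\mathcal N(I)$ has $s_J<s_I$, replace $I$ by $J$ and repeat this step.

Step 4. (Termination) Return $\hat x=\hat x_I$.

**Algorithm 2: Clipped quasi-gradient steps on a convex compact set $P$.**

Step 0. (Initialization) Choose $x^1\in P$ independently of $\omega_1,\dots,\omega_N$.

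Step 1. (Update) For $k=1,\dots,N$, put $A_k=R\,\xi(x^k,\omega_k)/(N\tau)$ and $x^{k+1}=\Pi_P(x^k-R[A_k])$, where $\Pi_P$ is the projection on $P$.

Step 2. (Termination) Return $\bar x=N^{-1}\sum_{k=1}^N x^k$.

**Remark 4**

1. *All segments use the same observations. The algorithm evaluates only those it meets, but for the analysis we define $\hat x_J$ and $v_J$ for every nonempty $\hat P_J$.*
2. *The terms $\log U_J$ make the sample size optimal. A union bound over the errors of unperturbed values would replace $\log(1/\delta)$ by $q+\log(1/\delta)$.*
3. *Our bounds count observations. The search may perform up to $MN$ projections, each of which is a convex program.*

**Lemma 5** *Assume that*

1. *Assumptions 1 and 2 hold,*
2. *$N\ge3L^2R^2/(\tau^2\beta)$.*

*Then, for a fixed nonempty convex compact set $P\subseteq X$, Algorithm 2 satisfies*

$$\mathbb E\exp\big((F(\bar x)-\min\nolimits_PF)/\tau\big)\le e^{\beta+1/2}. \tag{4}$$

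*Moreover, $b_J=v_J-(F(\hat x_J)-F(x^\circ))/\tau$ satisfies $\mathbb E(e^{\pm b_J}\mid\hat\Theta,\omega_1,\dots,\omega_N)\le e^\beta$.*

**Proof.** We first show that, for a random vector $A$ and a fixed $u$ with $|u|\le1$,

$$\mathbb E\exp\big(\langle u,\mathbb EA-[A]\rangle+\tfrac12|[A]|^2\big)\le\exp(3\,\mathbb E|A|^2). \tag{5}$$

The variable $t=-\langle u,[A]\rangle+\frac12|[A]|^2$ satisfies $|t|\le\frac32|[A]|\le\frac32$. Hence $e^t\le1+t+t^2$, and

$$\mathbb Ee^t\le\exp\big(-\langle u,\mathbb E[A]\rangle+\tfrac{11}4\mathbb E|A|^2\big).$$

Together with $|A-[A]|\le|A|^2/4$, this proves (5).

Let $x^*$ minimize $F$ on $P$, and put $u_k=(x^k-x^*)/R$. Projections are nonexpansive, so $|u_{k+1}|^2\le|u_k-[A_k]|^2$. Summation gives $\sum_k\langle u_k,[A_k]\rangle\le\frac12+\frac12\sum_k|[A_k]|^2$. Write $\mathbb E_k$ for the expectation given the past. By convexity,

$$\frac{F(\bar x)-F(x^*)}\tau\le\sum_k\langle u_k,\mathbb E_kA_k\rangle\le\frac12+\sum_k\Big(\langle u_k,\mathbb E_kA_k-[A_k]\rangle+\tfrac12|[A_k]|^2\Big).$$

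Since $3\,\mathbb E_k|A_k|^2\le\beta/N$, applying (5) to one term after another proves (4). The last claim follows from (2) and from (5) with $u=\pm1$, applied to the independent summands of $v_J$. ■

We can now state the main result. Put

$$\Delta=\frac{\mu\varepsilon^2}{80M},\qquad\eta=\min\Big\{\frac\varepsilon4,\frac{2\Delta}L\Big\}. \tag{6}$$

**Theorem 6** *Assume that*

1. *Assumptions 1 and 2 hold,*
2. *$\mu$ is a growth constant at scale $\varepsilon$, $\zeta$ is a tolerance for $\eta$, and $\Lambda$ is a multiplier bound,*
3. *$\rho\ge\varepsilon$, $\beta\ge1$, $\tau\beta\le\Delta$, $N\ge3L^2R^2/(\tau^2\beta)$ and $N_0\ge36\sigma^2/\zeta^2$.*

*Then Algorithm 1 always stops after fewer than $M$ moves and at most $2N+\lceil8\beta\rceil N_0$ observations. With probability at least $1-3e^{-\beta}$, its output lies within distance $\varepsilon$ of a local minimizer of problem (1).*

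**Proof.** The numbers $s_J$ are fixed, and every move lowers $s_I$. So no index set is visited twice. We may assume $F(x^\circ)=0$.

*Estimation.* By Chebyshev's inequality, each block average is within $\zeta/3$ of $\Theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close with probability at least $1-e^{-\beta}$. In that case $\hat\Theta$ exists and $\|\hat\Theta-\Theta\|\le\zeta$. It follows that

$$P_J\subseteq\hat P_J\quad\text{for all }J,\qquad\operatorname{dist}(x,S)\le\eta\quad\text{for all }x\in\textstyle\bigcup_J\hat P_J. \tag{7}$$

From now on we condition on such a $\hat\Theta$.

*Errors on the segments.* If $P_J\neq\emptyset$, Lemma 5 and (7) give $\mathbb E\exp(v_J-V_J/\tau)\le e^{2\beta+1/2}\le e^{3\beta}$. By Markov's inequality, with probability at least $1-e^{-\beta}$,

$$\sum_{J:\,P_J\ne\emptyset}\exp(v_J-V_J/\tau)\le Me^{4\beta}. \tag{8}$$

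*Possible outputs.* Call $I$ *stable* if $s_I\le s_J$ for all $J\in\mathcal N(I)$, and put

$$H_I=\sum_{J\in\mathcal N(I)}\exp\big(F(\hat x_I)/\tau-v_J\big).$$

Given all observations, the variables $e^{s_J}$ are independent and exponential with rates $e^{-v_J}$. Since $I\in\mathcal N(I)$,

$$\mathbb P(I\text{ is stable}\mid\text{observations})=\frac{e^{-v_I}}{\sum_{J\in\mathcal N(I)}e^{-v_J}}=\frac{e^{-b_I}}{H_I}. \tag{9}$$

By Lemma 5, the probability that a given $I$ is stable and has $H_I>Me^{2\beta}$ is at most $e^{-\beta}/M$. So, with probability at least $1-e^{-\beta}$, every stable $I$ has $H_I\le Me^{2\beta}$. This includes the final index set, whatever path the search takes.

*Conclusion.* Suppose that both events occur, and let $I$ be the final index set. By (8) and the Cauchy–Schwarz inequality,

$$\sum_{J\in\mathcal N(I),\,P_J\neq\emptyset}\exp\frac{F(\hat x_I)-V_J}{2\tau}\le\sqrt{H_I\cdot Me^{4\beta}}\le Me^{3\beta}. \tag{10}$$

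By (7), some $x_0\in S$ has $|x_0-\hat x_I|\le\eta$. Then $F(x_0)\le F(\hat x_I)+2\Delta$ and $B(x_0,3\varepsilon/4)\subseteq B(\hat x_I,\varepsilon)$.

Suppose that the smaller ball contains no local minimizer, and apply Proposition 3 with $T=2\tau$. By (7), all the $J_i$ belong to $\mathcal N(I)$. So (10) gives $W\le Me^{3\beta+\Delta/\tau}$, and

$$\log\Big(1+\frac WM\Big)<4\beta+\frac\Delta\tau\le\frac{5\Delta}\tau=\frac{\mu\varepsilon^2}{8MT}.$$

This contradicts (3). ■

**Corollary 7** *Assume that*

1. *Assumptions 1 and 2 hold,*
2. *$\mu$ is a growth constant at scale $\varepsilon$, with $\varepsilon\le R$ and $\mu\varepsilon\le L$,*
3. *$\operatorname{dist}(x,S)\le Kr(x)$ on $X$,*
4. *the constants $\mu,K,L,\sigma$ and a multiplier bound are known.*

*Then, for $0<\delta<1$, Algorithm 1 returns a point within $\varepsilon$ of a local minimizer with probability at least $1-\delta$, using*

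$$O\Big(\frac{4^q\,L^2(R^2+K^2\sigma^2)}{\mu^2\varepsilon^4}\log\frac3\delta\Big)$$

*observations. The implied constant is absolute.*

**Proof.** Here $\eta=2\Delta/L$, and $\zeta=\Delta/(KL)$ is a tolerance for $\eta$. Take $\rho=\varepsilon$, $\beta=\log(3/\delta)$, $\tau=\Delta/\beta$, and the smallest $N$ and $N_0$ that Theorem 6 allows. ■

Convergence requires no knowledge of these constants and no linear error bound.

**Corollary 8** *Let Assumptions 1 and 2 hold. Let $\hat x^{(j)}$ be the output of Algorithm 1 with $\rho=1$, $\beta=\Lambda=j$, $\tau=j^{-2}$, $\zeta=j^{-1}$, $N=j^4$ and $N_0=j^5$. Then $\operatorname{dist}(\hat x^{(j)},\mathcal L)\to0$ with probability 1.*

**Proof.** Fix $\varepsilon\in(0,1]$. We can take $\sigma^2=O(j^2)$, so by Proposition 2 the conditions of Theorem 6 hold for all large $j$. The failure probabilities $3e^{-j}$ are summable. Apply the Borel–Cantelli lemma for $\varepsilon=1,\frac12,\frac13,\dots$ ■

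In the numerical example of [GW07], the follower's data are deterministic. In that situation the exponent of $\varepsilon$ can be halved for strongly convex costs.

**Theorem 9** *Assume that*

1. *Assumptions 1 and 2 hold, and $\Theta$ is known,*
2. *$|\xi(x,\omega)|\le L$ for all $x$ and $\omega$, and $F-\mu|\cdot|^2$ is convex on $X$,*
3. *$L$ and $\mu>0$ are known, and $\mu\varepsilon\le L$.*

*Then, for $0<\delta<1$, a variant of Algorithm 1 returns a feasible point within $\varepsilon$ of a local minimizer with probability at least $1-\delta$, using*

$$O\Big(\frac{4^q\,L^2}{\mu^2\varepsilon^2}\log\frac3\delta\Big)$$

*observations. The implied constant is absolute.*

**Proof.** Take $\hat P_J=P_J$, $\rho=\varepsilon$, $\beta=\log(3/\delta)$ and $\tau=\Delta/\beta$, with $\Delta$ as in (6). The variant computes $\hat x_J$ by restarts and omits the clipping in $v_J$.

*Restarts.* Lemma 5 remains valid if $R$ is replaced by any bound $R'$ on the diameter of $P$. By (4) and Markov's inequality, Algorithm 2 therefore reaches accuracy $\Delta'$ with probability at least $1-e^{-\beta'}$, for $\beta'\ge1$, using $\lceil27L^2R'^2\beta'/\Delta'^2\rceil$ observations.

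By strong convexity, every $x\in P_J$ has gap $F(x)-V_J\le L^2/\mu$. Put $\Delta_j=2^j\Delta$, and let $j$ run from the largest value with $\Delta_j<L^2/\mu$ down to $0$. A point with gap at most $\Delta_{j+1}$ lies within $\sqrt{\Delta_{j+1}/\mu}$ of the minimizer on $P_J$. At stage $j$, run Algorithm 2 on the intersection of $P_J$ with the ball of this radius around the current point. Use $\Delta'=\Delta_j$ and $\beta'=\beta+q+j+1$. Each stage takes new observations, shared by all segments.

With probability at least $1-e^{-\beta}$, the final points satisfy $F(\hat x_J)\le V_J+\Delta$ for all nonempty $P_J$. The number of observations is $O(L^2(\beta+q)/(\mu\Delta))$, which is within the claimed bound. We condition on such points. Each is within $\sqrt{\Delta/\mu}\le\varepsilon/4$ of the minimizer on its segment.

*Comparison.* Take $N=\lceil L^2\varepsilon^2\beta/\Delta^2\rceil$ new observations, and put $v_J=(N\tau)^{-1}\sum_k\varphi(\hat x_J,\omega_k')$. Suppose that $B(\hat x_I,\varepsilon)$ contains no local minimizer. Apply Proposition 3 with $x_0=\hat x_I$ and $T=2\tau$. Then $J_i\in\mathcal N(I)$, and (3) gives $W\ge M(e^{5\beta}-1)\ge Me^{3\beta}$.

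Strong convexity gives $\mu|x_i-x_{i-1}|^2\le h_i$, so $|\hat x_{J_i}-\hat x_I|\le\varepsilon+\sqrt{h_i/\mu}$. Each $\varphi(\cdot,\omega)$ is $L$-Lipschitz, and Hoeffding's lemma yields

$$\mathbb E\,e^{v_{J_i}-v_I}\le\exp\Big(\frac{\Delta-h_i}\tau+\frac{L^2(\varepsilon^2+h_i/\mu)}{N\tau^2}\Big)\le e^{2\beta-h_i/(2\tau)} .$$

The last step uses $L^2\varepsilon^2/(N\tau^2)\le\beta$ and $L^2/(\mu N\tau)\le\Delta/(\mu\varepsilon^2)\le\frac12$.

By the Cauchy–Schwarz inequality, $W^2\le\big(\sum_ie^{v_I-v_{J_i}}\big)\big(\sum_ie^{h_i/\tau}e^{v_{J_i}-v_I}\big)$. The first equality in (9) now gives

$$\mathbb P(I\text{ is stable})\le\mathbb E\Big(\sum_ie^{v_I-v_{J_i}}\Big)^{-1}\le\frac1{W^2}\sum_ie^{h_i/\tau}\,\mathbb Ee^{v_{J_i}-v_I}\le\frac{e^{2\beta}}W\le\frac{e^{-\beta}}M .$$

A union bound over $I$ shows that the total failure probability is at most $2e^{-\beta}\le\delta$. ■

## 4 Worst-case studies

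In this section a *method* is any randomized procedure that sees independent observations of $\omega$ in full, decides when to stop, and returns a point. Its computing time is unrestricted.

### 4.1 Model formulation

Let $q\ge1$, $0<\mu\le1$ and $0<\varepsilon\le1/150$. Put

$$p=q-1,\qquad \ell=3\varepsilon,\qquad\gamma=\tfrac34,\qquad a=8\mu\ell\,2^{-p}=48\mu\varepsilon/M\le\tfrac16 .$$

The vectors $y,z\in\mathbb R^q$ are indexed by $0,\dots,p$. For $1\le k\le p$ let $u_k(y)=\gamma y_{k-1}-\ell(\gamma/2)^k$. The follower solves

$$\min_z\ \tfrac12\mathbb E(z_0-2ay_0+\omega_1)^2+\tfrac12\sum_{k=1}^p(z_k-u_k(y))^2\quad\text{subject to}\quad z_0\ge0,\ \ z_k\ge-u_k(y),$$

where $\theta=\mathbb E\omega_1\in\{0,2a\ell\}$. This problem has $q$ constraints and satisfies the Slater condition. Its unique solution is $z_0(y)=(2ay_0-\theta)^+$ and $z_k(y)=|u_k(y)|$.

The leader's constraints are

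$$X=\{x\mid |x|\le1,\ 0\le y_0\le\ell,\ y_k=z_k\ \text{for }1\le k\le p\}.$$

For $t\in[0,\ell]$ define $t_0=t$ and $t_k=|t_{k-1}-\ell2^{-k}|$. Each $t_k$ is 1-Lipschitz in $t$ and lies in $[0,\ell2^{-k}]$. The feasible set is the curve $x(t)$ given by

$$y_0=t,\qquad z_0=(2at-\theta)^+,\qquad y_k=z_k=\gamma^kt_k\quad(1\le k\le p).$$

On this curve $|x(t)|^2=z_0^2+\sum_{k=0}^pw_kt_k^2$, where $w_0=1$ and $w_k=2\gamma^{2k}$. The sum $w=\sum_kw_k$ is less than $4$, so $|x(t)|^2\le5\ell^2<1$.

Squaring the recursion gives $t_j^2=t_{j+1}^2+\ell(2/3)^jy_j+\text{const}$ for $j<p$. Define $c_j=\ell(2/3)^j\sum_{k\le j}w_k$ for $j<p$, and $c_p=0$. Then $|c|\le6\ell$, and the function $\Phi(x)=\mu(|x|^2-\langle c,y\rangle)$ satisfies

$$\Phi(x(t))=\mu w\,t_p^2+\mu z_0^2+\text{const}. \tag{11}$$

The term $\mu wt_p^2$ has Lipschitz constant at most $2\mu w\ell2^{-p}<a$ in $t$. So, although $\Phi$ is strongly convex, a tilt of slope $\pm a$ determines on which end of the curve the minimum lies.

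It remains to bound the constants of this model. We can take $R=2$. The multipliers are $\lambda_0=(\theta-2ay_0)^+$ and $\lambda_k=|u_k|-u_k\le2z_k$, so $\Lambda=1$ is a multiplier bound and $\kappa^2\le3$.

For the error bound, let $x\in X$ and $d=z-z(y)$. Let $\alpha_k$ be the $k$-th component of the follower's gradient, and $\alpha_k'$ the slack of the $k$-th constraint. Then $d_k=\min\{\alpha_k,\alpha_k'\}$. The contribution of index $k$ to $r_I(x)^2$ is

$$\alpha_k^2+\min\{\alpha_k',0\}^2\quad(k\notin I),\qquad \min\{\alpha_k,0\}^2+\alpha_k'^2\quad(k\in I).$$

Both expressions are at least $d_k^2$, so $r(x)\ge|d|$.

Now take $t=y_0$. The deviations $n_k=|y_k-\gamma^kt_k|$ satisfy $n_0=0$ and $n_k\le|d_k|+\gamma n_{k-1}$. Hence $|n|\le4|(d_1,\dots,d_p)|$ and

$$|x-x(t)|^2=d_0^2+2|n|^2\le32\,r(x)^2 .$$

So $K=6$ is valid for every $q$.

### 4.2 Lower bounds

**Theorem 10** *There is an absolute constant $c_0>0$ with the following property. Let $q\ge1$, $0<\mu\le1$, $0<\varepsilon\le1/150$, $0<\delta\le1/4$ and $\sigma>0$.*

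1. *Two problems satisfy the assumptions of Corollary 7 with $L=4$, $R=2$, $K=6$ and $\Lambda=1$, and have the following property. Any method that, on both, stops within $\varepsilon$ of a local minimizer with probability at least $1-\delta$ needs, on one of them, an expected number of observations of at least*
$$c_0\,\frac{4^q\sigma^2}{\mu^2\varepsilon^4}\log\frac1\delta .$$
2. *Two problems satisfy the assumptions of Theorem 9 with $L=4$, and the same conclusion holds for them with the bound*
$$c_0\,\frac{4^q}{\mu^2\varepsilon^2}\log\frac1\delta .$$

*In all four problems the leader's Hessian is $2\mu$ times the identity, the follower's Hessian is the identity, and the local minimizer is unique.*

**Proof.** For part 1, use the model of Section 4.1 with $\varphi=\Phi(x)+z_0-ay_0$. Let $\omega_1$ be normal with mean $\theta$ and variance $\sigma^2/3$. Then $|\nabla\varphi|\le4$, and $\omega_1$ is the only random entry of $\Theta(\omega)$.

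If $\theta=0$, then $z_0-ay_0=at$ on the curve, and (11) shows that $F(x(t))$ is strictly increasing. If $\theta=2a\ell$, then $z_0=0$, and $F(x(t))$ is strictly decreasing. So the unique local minimizer has $y_0=0$ in the first problem and $y_0=\ell$ in the second. The Kullback–Leibler divergence between the two laws of one observation is

$$\mathrm{KL}=6a^2\ell^2/\sigma^2=6\cdot144^2\,\mu^2\varepsilon^4/(M^2\sigma^2).$$

For part 2, let $\omega_1=2a\ell$ be constant, so that $z_0=0$ on the curve. Take $\varphi=\Phi(x)+\omega_2y_0$, where $\omega_2$ has one of the densities $(1\pm3as)/2$ on $[-1,1]$. Then $\mathbb E\omega_2=\pm a$ and $|\nabla\varphi|\le4$. By (11), the unique local minimizers again have $y_0=0$ and $y_0=\ell$. Both densities are at least $1/4$, so the $\chi^2$ bound gives

$$\mathrm{KL}\le4\int_{-1}^1(3as)^2\,ds=24\cdot48^2\,\mu^2\varepsilon^2/M^2 .$$

In each part the two problems differ only in the law of $\omega$. Since $\ell>2\varepsilon$, a successful method gives a sequential test between the two laws with both error probabilities at most $\delta$. By Wald's inequality [Wal45], the number $\nu$ of observations of such a test satisfies, under the first law,

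$$\mathbb E\nu\cdot\mathrm{KL}\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta .$$

Substituting the two bounds on $\mathrm{KL}$ proves the theorem. ■

For $\sigma\ge1$, part 1 matches Corollary 7 simultaneously in $q,\varepsilon,\delta,\mu$ and $\sigma$. Part 2 matches Theorem 9 in $q,\varepsilon,\delta$ and $\mu$.

### 4.3 Limits of stopping rules

Corollary 8 needs no growth constant or tolerance, whereas the stopping guarantee of Theorem 6 needs both. The next example shows that neither can be omitted. It also treats inequality constraints in the follower's second-stage problem, a case left open in [GW07].

**Example 11** *Let $\omega$ be normal with unknown mean $\theta\in[-\frac12,\frac12]$ and variance 1. Consider three families of problems.*

1. *(No common growth constant.) Let $\varphi=\omega y$ on $y\in[0,1]$, with a trivial follower.*
2. *(No common tolerance.) Let $F=(y-2)^2+z^2$ on $(y,z)\in[-1,1]^2$, with the connecting constraint $z\le0$. The follower minimizes $\mathbb E(z-\omega)^2$ subject to $z\le y$, so that $z=\min\{y,\theta\}$.*
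3. *(A second-stage inequality.) Let the leader's cost be $y^2/2+\omega y-z_2$ on $y\in[0,1]$. The second-stage response $z_2$ minimizes $(z_2-y+\omega')^2$ subject to $z_2\ge0$, where $\omega'$ is uniform on $[0,1]$ and independent of $\omega$. Then $z_2=(y-\omega')^+$, and the expected cost is $\theta y$.*

**Proposition 12** *For each family in Example 11, no method can, for every $\theta$, stop almost surely and return a point within distance $1/4$ of a local minimizer with probability at least $2/3$.*

**Proof.** In each family the unique local minimizer has $y=0$ for $\theta>0$ and $y=1$ for $\theta<0$. Suppose that such a method exists. For $\theta=0$ it stops within some number $n$ of observations with probability at least $0.99$.

As $\theta\to0$, the law of the first $n$ observations converges in total variation to the law for $\theta=0$. So, for small $\theta>0$, the laws of the output under $\theta$ and $-\theta$ are within total variation distance $0.1$. The two success events are disjoint, so their probabilities sum to at most $1.1<4/3$. This is a contradiction. ■

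The third family has a strongly convex first-stage cost and a linear second-stage cost. Thus even these properties do not allow a stopping guarantee for second-stage inequality constraints.

## 5 Conclusions

We replaced the unspecified vicinity in the theorem of Gaivoronski and Werner by a prescribed radius. With known growth and error bound constants, the worst-case sample size has order $4^q\varepsilon^{-4}\log(1/\delta)$. It has order $4^q\varepsilon^{-2}\log(1/\delta)$ for a known follower and a strongly convex cost with bounded stochastic subgradients. Without prior bounds the search still converges almost surely, but no stopping rule can certify its accuracy on the whole class.

Two questions remain. Our worst cases use connecting constraints, and we have not determined the optimal dependence on $q$ without them. We have also not minimized the number of projections.
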